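# Exponential Separation Between Policies and Soft $Q$-Functions in Off-Policy Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In entropy-regularized reinforcement learning, a $Q$-function is a policy together with one extra number per state. Schulman, Chen and Abbeel (2017) showed that on-policy soft $Q$-learning performs a policy gradient update, and suggested that this is why $Q$-learning tolerates inaccurate $Q$-values. We show that off-policy, the extra number is indispensable. Suppose that the data cover every transition, and that each candidate policy is within a factor $e^{\pm\kappa}$ of the known behavior policy at each of $H$ steps. Given a class that contains the optimal soft $Q$-function, polynomially many trajectories suffice. Given only the Boltzmann policies of that class, every algorithm needs $\exp(\Omega(\kappa\sqrt H))$ trajectories in the worst case, even with two actions and two candidates.

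We also give an algorithm that uses only the policies and matches this exponent up to a logarithmic factor. The exponent is the square root of the one paid by importance sampling.

## 1 Introduction

Every soft $Q$-function splits into a state value and a policy:
$$Q(s,a)=V_Q(s)+\tau\log\frac{\pi_Q(a\mid s)}{\bar\pi(a\mid s)}.$$
Schulman et al. (2017) used this decomposition to show that the soft $Q$-learning gradient is a policy gradient plus the gradient of a critic's error. Their motivation was that $Q$-learning often succeeds with very inaccurate $Q$-values. If the policy term does the work, then errors in $V_Q$ should matter little, and one might hope to dispense with $V_Q$ altogether.

Their calculation samples actions from $\pi_Q$. A main reason to use $Q$-learning, however, is to learn from data collected by other policies. This raises a question that does not depend on any update rule: can everything that is learnable off-policy from a class of soft $Q$-functions be learned from its policies alone? There is reason to expect so. The optimal soft policy determines every action gap exactly, and action gaps can be estimated consistently without a model of the state values (Murphy, 2003; Robins, 2004).

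We show that the answer is no, and we determine the cost. Let the candidates be within a factor $e^{\pm\kappa}$ of the behavior policy, and put $\Lambda=\kappa^2H$. Importance weights for whole trajectories can then have second moment $e^{\Theta(\Lambda)}$. Under a strong coverage condition, the worst-case number of trajectories is as follows.

| The learner is given | Trajectories |
|---|---|
| A class containing the optimal soft $Q$-function | polynomial (Theorem 2, after Xie and Jiang, 2021) |
| The policies of that class | at least $\exp(\Omega(\sqrt\Lambda))$ (Theorem 1) |
| The policies of that class | at most $\mathrm{poly}\cdot\exp(O(\sqrt{\Lambda\log\Lambda}))$ (Theorem 3) |

The lower bound is the main result. It applies to every algorithm, including those that fit a critic of their own to the data. It also quantifies the effect of inaccurate $Q$-values. An error of size $\xi$ that depends only on the state leaves the policy unchanged, yet it can force a loss of order $\kappa\xi$ until exponentially many trajectories have been seen.

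Together, Theorems 1 and 3 locate the point where the two representations stop being interchangeable. When the other parameters are polynomial in $H$, policies suffice for polynomial sample complexity if $\Lambda=O(\log^2H/\log\log H)$. They do not suffice if $\Lambda/\log^2H\to\infty$.

Section 2 explains why state values are unnecessary in a bandit, and what changes with more steps. Section 3 sets up the problem. Section 4 proves the lower bound, and Sections 5 and 6 prove the two upper bounds. Section 7 discusses earlier work.

## 2 Bandit Setting

Consider a single step, with a random state $s$, an action $a$, and a reward $r$ of mean $Q^*(s,a)$. Fix a reference policy $\bar\pi$ and a temperature $\tau>0$. For a policy $\pi$, write
$$A_\pi(s,a)=\tau\log\frac{\pi(a\mid s)}{\bar\pi(a\mid s)}.$$
The policy $\pi^*$ that maximizes $\mathbb E_\pi[r-A_\pi]$ satisfies $Q^*(s,a)=V^*(s)+A_{\pi^*}(s,a)$ for some function $V^*$.

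To check a candidate $\pi$, form $Y_\pi=r-A_\pi(s,a)$. Its conditional mean is $V^*(s)+D(s,a)$, where $D=A_{\pi^*}-A_\pi$ is the candidate's error. At every state,
$$\mathbb E_{a\sim\pi^*}D=\tau\,\mathrm{KL}(\pi^*\Vert\pi)\ge0,\qquad \mathbb E_{a\sim\pi}D=-\tau\,\mathrm{KL}(\pi\Vert\pi^*)\le0.\tag{1}$$
Therefore
$$\mathbb E_{\pi^*}Y_\pi-\mathbb E_\pi Y_\pi=\tau\,\mathbb E\big[\mathrm{KL}(\pi^*\Vert\pi)+\mathrm{KL}(\pi\Vert\pi^*)\big].$$
For the correct candidate, $Y_\pi$ has the same mean under every policy. For a poor candidate, two members of the class give different means. These means can be estimated with one importance weight, and $V^*$ cancels from the comparison.

Now suppose that the behavior policy continues to act after this step. The same comparison then measures the present error plus the expected sum of later errors, so an error can be concealed by later ones. Those must be concealed in turn, and the last error has nothing to hide behind. The difficulty of learning thus depends on how quickly errors can shrink along such a chain. Section 4 builds a chain in which they halve every $O(\sqrt H/\kappa)$ steps. Section 6 shows that they cannot shrink much faster.

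## 3 Entropy-Regularized Reinforcement Learning

### 3.1 Value Functions and Boltzmann Policies

An episode has steps $h=1,\dots,H$. The state and action spaces are finite, and states at different steps are distinct. The pair $(r_h,s_{h+1})$ is drawn from $P(\cdot\mid s_h,a_h)$, and $|r_h|\le1$. The reference policy $\bar\pi$ has full support. A policy $p$, which may depend on the history, has regularized return
$$J(p)=\mathbb E_p\sum_{h=1}^H\big(r_h-\tau\,\mathrm{KL}(p_h\Vert\bar\pi(\cdot\mid s_h))\big),$$
where $p_h$ is its action distribution at step $h$.

For a function $Q$, define
$$V_Q(s)=\tau\log\mathbb E_{a\sim\bar\pi}\,e^{Q(s,a)/\tau},\qquad \pi_Q(a\mid s)=\bar\pi(a\mid s)\,e^{(Q(s,a)-V_Q(s))/\tau},$$
with $V_Q(s_{H+1})=0$. Then $Q=V_Q+A_{\pi_Q}$. The optimal soft $Q$-function is the unique solution of
$$Q^*(s,a)=\mathbb E\big[r+V_{Q^*}(s')\mid s,a\big].\tag{2}$$
Write $V^*=V_{Q^*}$, $\pi^*=\pi_{Q^*}$ and $A^*=A_{\pi^*}$. Backward induction gives $|Q^*|,|V^*|\le H$, so $|A^*|\le2H$.

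Let $\mathrm{loss}(p)=J(\pi^*)-J(p)$. For a Markov policy $\pi$, define the trajectory statistic
$$Y_\pi=\sum_{h=1}^H\big(r_h-A_\pi(s_h,a_h)\big).$$
The following identities are standard.

**Lemma 1.** *For every policy $p$,*
$$\mathbb E_pY_{\pi^*}=J(\pi^*),\qquad \mathrm{loss}(p)=\tau\,\mathbb E_p\sum_h\mathrm{KL}\big(p_h\Vert\pi^*(\cdot\mid s_h)\big).$$

*Proof.* By (2), $r_h-A^*(s_h,a_h)$ and $V^*(s_h)-V^*(s_{h+1})$ have the same conditional mean. Summing gives $\mathbb E_pY_{\pi^*}=\mathbb EV^*(s_1)$. The choice $p=\pi^*$ shows that this constant is $J(\pi^*)$. Subtracting $J(p)$ gives the second identity. ∎

### 3.2 Off-Policy Learning

The learner knows $\tau$, $\bar\pi$ and a Markov behavior policy $\beta$. It receives $N$ independent trajectories of $\beta$, including all states, actions and rewards, and it may output any policy. It also receives one of two things.

- A finite class $\Pi$ of Markov policies that contains $\pi^*$.
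- A finite class $\mathcal F$ of $Q$-functions bounded by $2H$, with *value error* at most $\xi\in[0,1]$. This means that $\mathcal F$ contains a function $Q^*(s,a)+b(s)$ with $|b|\le\xi$. We then set $\Pi=\{\pi_Q:Q\in\mathcal F\}$, which contains $\pi^*$ exactly.

Let $\mu_h$ be the law of $s_h$ under $\beta$. We assume two conditions throughout.

**Coverage.** For some $C\ge1$, every transition from a step $h<H$ satisfies
$$P(s'\mid s,a)\le C\mu_{h+1}(s').\tag{3}$$
This is the pushforward concentrability condition of Xie and Jiang (2021). It implies that the law of $s_h$ under any policy is at most $C\mu_h$.

**Closeness.** For some $\kappa\in(0,1]$, every $\pi\in\Pi$ satisfies
$$e^{-\kappa}\le\frac{\pi(a\mid s)}{\beta(a\mid s)}\le e^{\kappa}.\tag{4}$$
We write $\Lambda=\kappa^2H$.

## 4 Policies Require Exponentially Many Trajectories

**Theorem 1.** *There is an absolute constant $\Lambda_0$ with the following property. Let $\kappa,\xi\in(0,1]$ and $H$ satisfy $\Lambda=\kappa^2H\ge\Lambda_0$. Then there are a temperature $\tau=\xi/(32\lfloor\sqrt H\rfloor)$, a reference policy, a class $\mathcal F$ of two functions, and a family of MDPs with two actions, such that the following hold for uniform $\beta$.*

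1. *In every MDP of the family, (3) holds with $C=96\sqrt H$, (4) holds, and $\mathcal F$ has value error at most $\xi$. In particular, one of its two policies is exactly optimal.*
2. *Every learner that is given $\mathcal F$ and $N\le\exp(\sqrt\Lambda/300)$ trajectories has loss at least $\kappa\xi/6000$, with probability at least $1/3$, on some MDP of the family.*

A learner that is given only $\Pi$ has no more information, so the bound applies to it as well.

Multiplying the rewards, the temperature and $\mathcal F$ by $\xi$ multiplies all values and losses by $\xi$ and preserves the policies. We therefore take $\xi=1$.

### 4.1 Two Models

Set
$$\lambda=\frac1{\lceil8/\kappa\rceil},\qquad m=\lfloor\sqrt H\rfloor,\qquad n=\frac{8m}{\lambda},\qquad K=\Big\lfloor\frac H{n+1}\Big\rfloor,\qquad \alpha_k=\frac{2^{-k}}{2n}.$$
Then $\kappa/9\le\lambda\le\kappa/8$, the number $n$ is an integer, and
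$$\lambda\sqrt H/9-1\le K\le\lambda\sqrt H/4.\tag{5}$$

An episode consists of $K$ blocks. Each block has $n$ *decision steps* $t=1,\dots,n$, followed by one *payout step* $t=n+1$. Each step left over after the last block has a single state and zero reward.

Besides its position $(k,t)$, a state within a block has four components:

- a *label* $o\in\{\pm1\}$;
- a stored action $w\in\{\pm1\}$;
- a sign $\sigma\in\{\pm1\}$;
- a counter $z\in\{-m,\dots,m\}$, with arithmetic modulo $2m+1$.

The label will be visible to the learner. Section 4.3 hides the other three components. The actions are $\pm1$.

**Start of a block.** The label is uniform in the first block, and afterwards it is produced by the preceding payout. The other components are drawn afresh. The bit $w$ is uniform. Independently, with probability $1/2$ we set $(\sigma,z)=(1,0)$. Otherwise we draw $(\sigma,z)$ uniformly, and call the block a *decoy*.

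**Decision step $t$.** The reward is zero. The action $a$ is added to the counter. With probability $1/t$, it also replaces $w$. The label and the sign do not change.

**Payout step of block $k$.** The action has no effect. Define
$$\nu=\frac{\sigma z}{2m},\qquad \rho=\begin{cases}\alpha_k(nw-2\sigma z),&k<K,\\ \alpha_K\,nw,&k=K.\end{cases}$$
In model $M_i$, for $i\in\{0,1\}$, the reward $r\in\{\pm1\}$ and the next label $o'\in\{\pm1\}$ have joint law
$$\Pr(r,o')=\tfrac14\big(1+i\rho\,r+\nu\,o'\big).\tag{6}$$
This is a probability distribution because $|\rho|,|\nu|\le1/2$. It has $\mathbb Er=i\rho$ and $\mathbb Eo'=\nu$. After the last block, $o'$ is discarded.

The two models have the same state transitions. They differ only in their payouts.

### 4.2 The Optimal Policies

At the decision steps of block $k$, define
$$A(s,a)=\alpha_k(a-\lambda o),$$
and set $A=0$ at all other steps. Since $\tau=1/(32m)$, the ratio $\theta_k=\alpha_k/\tau$ equals $2^{1-k}\lambda$. At the decision steps of block $k$, take
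$$\bar\pi(a\mid s)=\frac{1+ya}2,\qquad y=\frac{e^{\theta_k\lambda o}-\cosh\theta_k}{\sinh\theta_k},$$
and let $\bar\pi$ be uniform elsewhere. Because $0<\theta_k\le\lambda\le1/8$,
$$|y|\le\frac{1.02\,\theta_k\lambda+0.51\,\theta_k^2}{\theta_k}\le2\lambda.$$
The choice of $y$ gives
$$\mathbb E_{a\sim\bar\pi}\,e^{A(s,a)/\tau}=e^{-\theta_k\lambda o}(\cosh\theta_k+y\sinh\theta_k)=1.\tag{7}$$

The class is $\mathcal F=\{0,A\}$. By (7), its policies are $\pi_0=\bar\pi$ and $\pi_1=\bar\pi e^{A/\tau}$. Both depend on the state only through its position and label. Condition (4) holds because $|\log(\bar\pi/\beta)|\le3\lambda$ and $|A|/\tau\le2\lambda$.

In $M_0$, all mean rewards vanish. Hence $Q^*=0$, and $\pi_0$ is optimal.

For $M_1$, define at position $(k,t)$
$$V(s)=\alpha_k\big[(t-1)w+(n+1-t)\lambda o\big],$$
and set $V=0$ after the last block. We claim that
$$\mathbb E[r+V(s')\mid s,a]=V(s)+A(s,a)\quad\text{for all }s,a.\tag{8}$$

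At a decision step, the new stored action $w'$ satisfies $\mathbb E[tw'\mid s,a]=(t-1)w+a$. So $V$ increases in expectation by $\alpha_k(a-\lambda o)$, as required.

At a payout step, $V(s)=\alpha_knw$. If $k<K$, the next state has value $\alpha_{k+1}n\lambda o'=4m\alpha_ko'$, and therefore
$$\mathbb E[r+V(s')\mid s,a]=\alpha_k(nw-2\sigma z)+4m\alpha_k\frac{\sigma z}{2m}=\alpha_knw.$$
If $k=K$, the mean reward is $\alpha_Knw$ and the next value is zero. This proves (8).

By (7), $V_{V+A}=V$. Hence (8) is the Bellman equation (2), so in $M_1$ we have $Q^*=V+A$, and $\pi_1$ is optimal. Since $|V|\le\alpha_1n=1/4$, the class $\mathcal F$ has value error at most $1$ in both models.

### 4.3 Hiding the State, and Coverage

Let $N_0=\exp(\sqrt\Lambda/300)$ and $R=\lceil10H(N_0+1)^2\rceil$. For each step $h$ within a block, take a bijection $\phi_h$ from the tuples $(w,\sigma,z,j)$, with $j\in\{1,\dots,R\}$, to a fixed set of symbols. At each such step, draw a fresh uniform index $j$, and let the actual state be
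$$s_h=\big(o,\ \phi_h(w,\sigma,z,j)\big).$$
For each $\phi=(\phi_h)$, this defines a fully observed MDP $M_{i,\phi}$ to which Section 4.2 applies unchanged. These MDPs form the family in the theorem. The class $\mathcal F$ and the reference policy do not depend on $i$ or $\phi$.

We now check coverage. Under $\beta$, each label has probability at least $1/4$, and $w$ is uniform and independent of the label. In a decoy block, $(\sigma,z)$ remains uniform and independent of $(o,w)$, since adding the actions only rotates the counter. At every step of a block, each value of $(o,w,\sigma,z)$ therefore has probability at least
$$\frac14\cdot\frac12\cdot\frac12\cdot\frac1{2(2m+1)}\ge\frac1{96\sqrt H}.$$
Thus $\mu_h(s)\ge1/(96\sqrt HR)$ for each such state, while no transition gives it probability more than $1/R$. Condition (3) is trivial at the leftover steps. This proves part 1.

### 4.4 The Two Models Produce Nearly the Same Data

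First consider only the labels, actions and rewards of one trajectory. Condition on all of these up to the payout of block $k$. Let $S$ be the sum of the block's $n$ decision actions, and let $\langle S\rangle\in\{-m,\dots,m\}$ be its residue modulo $2m+1$.

The hidden components were drawn afresh at the start of the block, and nothing we have conditioned on depends on their randomness. The stored action is a uniformly chosen one of the $n$ actions. In a decoy, $\sigma$ is uniform and independent of $z$. The conditional means are therefore
$$\mathbb E[nw]=S,\qquad \mathbb E[2\sigma z]=\langle S\rangle.$$
It follows that, for $k<K$,
$$\mathbb E[\rho]=\alpha_k\big(S-\langle S\rangle\big),\quad\text{which is exactly zero when }|S|\le m.\tag{9}$$

The law (6) is affine in $(\rho,\nu)$, so the conditional law of $(r,o')$ is obtained by substituting their conditional means. By (9), this law is identical in $M_0$ and $M_1$ whenever $k<K$ and $|S|\le m$. In the last block, the two conditional laws differ in total variation by at most $\alpha_Kn/2=2^{-K-2}$.

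Hoeffding's inequality gives
$$\Pr(|S|>m)\le2e^{-m^2/(2n)}=2e^{-\lambda m/16}.$$
Coupling the models block by block, the total variation distance for one trajectory is at most
$$2Ke^{-\lambda m/16}+2^{-K-2}\le\frac1{20N_0}.\tag{10}$$
The last inequality holds once $\Lambda_0$ is large enough, by (5), $m\ge\sqrt H/2$ and $\lambda\sqrt H\ge\sqrt\Lambda/9$.

Next we account for the symbols. Draw the bijections $\phi_h$ independently and uniformly. Let the learner output $\hat\pi$, and run $\hat\pi$ for the first $n$ steps of one further *test episode*. Let $\mathbb P_i$ be the joint law, in model $i$, of the data, the output, and the states and actions of the test episode.

Draw all the indices $j$ in advance. Except with probability at most $H(N+1)^2/(2R)\le1/20$, no two of the $N+1$ episodes have the same index at the same step. Condition on this event. Each evaluation of $\phi_h$ is then at a new argument, so it returns a uniformly random unused symbol, whatever the hidden components are. We may thus regard all symbols as drawn in advance, independently of everything else.

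The test episode then consists of a uniform label, these symbols, and actions drawn from $\hat\pi$. Its conditional law given the data and $\hat\pi$ is the same in both models. With (10), this gives
$$\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le\frac1{20}+\frac N{20N_0}\le\frac1{10}.\tag{11}$$

### 4.5 Completing the Proof

At every decision step of the first block,
$$\pi_1(1\mid s)-\pi_0(1\mid s)=\bar\pi(1\mid s)\big(e^{\lambda(1-\lambda o)}-1\big)\ge\frac38\cdot\frac78\,\lambda\ge\frac\lambda4.$$
Along the test episode, define
$$g_i=2\tau\sum_{t=1}^n\big(\hat\pi_t(1)-\pi_i(1\mid s_t)\big)^2.$$
Whatever the episode, $g_0+g_1\ge\tau n\lambda^2/16=\lambda/64$. Call this number $\Gamma$, and let $\bar g_i=\min(g_i,\Gamma)$. Then $\bar g_0+\bar g_1\ge\Gamma$, so (11) gives
$$\mathbb E_0\bar g_0+\mathbb E_1\bar g_1\ge0.9\,\Gamma.$$
Fix an $i$ with $\mathbb E_i\bar g_i\ge0.45\,\Gamma$.

By Lemma 1 and Pinsker's inequality, the loss of $\hat\pi$ in $M_{i,\phi}$ is at least $\mathbb E_i[g_i\mid\hat\pi,\phi]$. Hence
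$$0.45\,\Gamma\le\mathbb E_i\min\big(\mathrm{loss}(\hat\pi),\Gamma\big)\le\frac\Gamma{10}+\Gamma\,\Pr\big(\mathrm{loss}(\hat\pi)\ge\Gamma/10\big).$$
The probability on the right is at least $0.35$ on average over $\phi$, and therefore also for some fixed $\phi$. Finally, $\Gamma/10\ge\kappa/6000$. This proves Theorem 1. ∎

The same instances are easy when the state values are supplied. The class $\{0,V+A\}$ has the same two policies as $\mathcal F$, and it contains $Q^*$ in both $M_{0,\phi}$ and $M_{1,\phi}$. At the first payout, the sign of $V$ is $w$. The product $rw$ has mean zero in $M_0$, and mean at least $\alpha_1(n-2m)\ge1/5$ in $M_1$. So $O(\log(1/\delta))$ trajectories identify the optimal policy with probability $1-\delta$.

## 5 Soft $Q$-Functions Require Polynomially Many Trajectories

Accurate $Q$-functions suffice in every MDP that satisfies our assumptions. The result below is a finite-horizon, regularized variant of the value-function tournament of Xie and Jiang (2021). We include a proof so that both sides of the separation are established in the same model.

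**Theorem 2.** *Assume (3) and (4), and let $\mathcal F$ have value error at most $\xi$. For $\epsilon,\delta\in(0,1/2)$, there is a learner that uses*
$$N=O\Big(\frac{C^2H^6}{\epsilon^2}\log\frac{CH|\mathcal F|}{\epsilon\delta}\Big)$$
*trajectories and has loss at most $\epsilon+8H^2\xi$ with probability at least $1-\delta$.*

*Proof.* Let $\eta=\epsilon/(24CH^2)$. For $f,f'\in\mathcal F$, a step $h$, a sign $\omega\in\{\pm1\}$, and a multiple $c$ of $\eta$ in $[0,4H]$, consider the statistic
$$\mathbf 1\{\omega(f-f')(s_h,a_h)>c\}\,\Big(\omega\big[f(s_h,a_h)-r_h-V_f(s_{h+1})\big]-2\xi\Big).\tag{12}$$
Output $\pi_f$ for any $f$ whose statistics all have empirical mean at most $\eta$.

Each statistic is bounded by $7H$. By Hoeffding's inequality and a union bound, all empirical means are within $\eta$ of their expectations with probability at least $1-\delta$. Assume this event. The function $Q^\circ=Q^*+b\in\mathcal F$ has Bellman error at most $2\xi$ everywhere, so it passes.

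Let $f$ be any function that passes. Put $\Delta=f-Q^\circ$ and
$$u_h=\max_{s_h,a_h}\mathbb E\big[\,|V_f-V_{Q^\circ}|(s_{h+1})\mid s_h,a_h\big],$$
so that $u_H=0$. Choose a multiple $c$ of $\eta$ in $[u_h+4\xi,\ u_h+4\xi+\eta]$. The second factor in (12) has conditional mean at least $\omega\Delta-u_h-4\xi\ge\omega\Delta-c$. Taking $f'=Q^\circ$ and adding the two signs gives
$$\mathbb E_\beta\big(|\Delta(s_h,a_h)|-c\big)_+\le4\eta.$$
This also holds if $c>4H$, since the left side is then zero.

Define $B_h(s)=c+e\,\mathbb E_{a\sim\beta}(|\Delta(s,a)|-c)_+$. By (4), $\mathbb E_{a\sim\pi}|\Delta(s,a)|\le B_h(s)$ for all $\pi\in\Pi$. Convexity of $Q\mapsto V_Q(s)$ gives
$$\mathbb E_{a\sim\pi^*}\Delta(s,a)\le V_f(s)-V_{Q^\circ}(s)\le\mathbb E_{a\sim\pi_f}\Delta(s,a),$$
so $|V_f-V_{Q^\circ}|\le B_h$ at step $h$ as well.

Under any distribution bounded by $C\mu_h$, the mean of $B_h$ is at most $u_h+\gamma$, where $\gamma=4\xi+12C\eta$. By (3), $u_{h-1}\le u_h+\gamma$, so all these means are at most $H\gamma$. Lemma 1 now gives
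$$\mathrm{loss}(\pi_f)=\mathbb E_{\pi_f}\sum_h\big[\Delta(s_h,a_h)-(V_f-V_{Q^\circ})(s_h)\big]\le2H^2\gamma=8H^2\xi+\epsilon.\qquad∎$$

## 6 A Nearly Optimal Method That Uses Only Policies

**Theorem 3.** *Assume (3) and (4), and let $\pi^*\in\Pi$. For $\epsilon,\delta\in(0,1/2)$, there is a learner that is given only $\Pi$, uses*
$$N=\mathrm{poly}(C,H,1/\epsilon)\cdot\exp\Big(O\big(\sqrt{\Lambda\log(\Lambda+2)}\big)\Big)\cdot\log\frac{|\Pi|}\delta$$
*trajectories, and has loss at most $\epsilon$ with probability at least $1-\delta$.*

As in the bandit, the learner looks for a candidate $\pi$ such that $\mathbb E_pY_\pi$ does not depend on $p$. Each test policy $p$ departs from $\beta$ within a single block of steps, which limits the variance of its importance weight.

### 6.1 The Tests

Discard every candidate with $\max|A_\pi|>2H$. This keeps $\pi^*$ and ensures that $|Y_\pi|\le3H^2$. Set
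$$K=\Big\lceil\sqrt{\Lambda/\log(\Lambda+2)}\Big\rceil,\qquad L=\lceil H/K\rceil,$$
$$x=4K\log(8K)+\frac{2\Lambda}K+2+4\log\frac{5C^2H^3}\epsilon,\qquad \eta=e^{-x}.$$
Divide the steps into at most $K$ consecutive blocks of length at most $L$. Note that $\kappa^2L\le\Lambda/K+1$.

Fix a candidate $\pi$ and a rival $\pi'\in\Pi$, and let $D=A_{\pi'}-A_\pi$. For each sign $\omega$ and state $s$, let $p^\omega(\cdot\mid s)$ be whichever of $\beta,\pi,\pi'$ maximizes the mean of $\omega D(s,\cdot)$. Let $X^\omega(s)$ be that maximum. The calculation in (1) shows that $X^\omega\ge0$, and clearly $X^\omega\le4H$.

For a block $I$, a sign $\omega$ and a level $c$, define the test policy $p_c$ as follows.

- Outside $I$, it follows $\beta$.
- Inside $I$, it follows $p^\omega$ while the running sum of $X^\omega$ over the block, including the current state, is at most $c$.
- Once that sum exceeds $c$, it follows $p^{-\omega}$ for the rest of the block.

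The level ranges over the multiples of $\eta$ in $[0,4H^2]$, together with $c=\infty$.

A ratio $q\in[e^{-\kappa},e^\kappa]$ with mean one satisfies
$$\max\big(\mathbb Eq^2,\ \mathbb Eq^{-1}\big)\le2\cosh\kappa-1\le e^{\kappa^2}.$$
Both bounds follow from $q+q^{-1}\le2\cosh\kappa$. Hence the importance weight $W$ of any test policy satisfies
$$\mathbb E_\beta W^2\le e^{\kappa^2L},\qquad \mathbb E_\beta W^{-1}\le e^{\kappa^2L}.\tag{13}$$

Estimate each $\mathbb E_pY_\pi=\mathbb E_\beta[WY_\pi]$ by the median of means. For a variable of variance $v$, this estimator has error $O(\sqrt{v\log(1/\delta')/N})$ with probability $1-\delta'$ (see Lugosi and Mendelson, 2019). Therefore
$$N=O\Big(H^4e^{\kappa^2L+2x}\log\frac{H|\Pi|}{\eta\delta}\Big)$$
trajectories make every estimate accurate to $\eta/4$ with probability at least $1-\delta$. This is within the bound in the theorem, because $K\log(8K)+\Lambda/K=O(1+\sqrt{\Lambda\log(\Lambda+2)})$.

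The learner outputs any $\pi$ whose estimates, over all rivals and tests, lie in an interval of length $\eta/2$. Assume that all estimates are accurate. By Lemma 1, $\pi^*$ passes. For any $\pi$ that passes, the true means $\mathbb E_pY_\pi$ differ from each other by at most $\eta$.

### 6.2 Errors Within One Block

Fix a candidate $\pi$ that passes, and take the rival $\pi'=\pi^*$. Write $D_h=D(s_h,a_h)$. Since $Y_\pi=Y_{\pi^*}+\sum_hD_h$, Lemma 1 shows that the numbers $\mathbb E_p\sum_hD_h$ also differ by at most $\eta$.

Consider a block $I$ whose last step is $\ell$. Define
$$u_I=\max_{s_\ell,a_\ell}\Big|\mathbb E_\beta\Big[\sum_{h>\ell}D_h\ \Big|\ s_\ell,a_\ell\Big]\Big|,\qquad S_I^\omega=\sum_{h\in I}X^\omega(s_h).$$
The number $u_I$ measures how much error the later steps can conceal.

**Lemma 2.** *With $\eta_1=5H^2e^{\kappa^2L/2}\sqrt\eta$, both signs satisfy*
$$\mathbb E_\beta\big(S_I^\omega-2xu_I\big)_+\le\eta_1.$$

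*Proof.* Write $S=S_I^\omega$ and $u=u_I$. Let $c$ be a finite test level, and let $T$ be the first step of the block at which the running sum exceeds $c$. Such a step exists exactly when $S>c$. The policies $p_\infty$ and $p_c$ agree before $T$, and they agree throughout if there is no such step. Compare their contributions to $\omega\sum_hD_h$ from $T$ onward.

- Under $p_\infty$, the rest of the block contributes the mean of $\sum_{h=T}^{\ell}X^\omega(s_h)$. This sum is at least $S-c$.
- Under $p_c$, each remaining step of the block has conditional mean $-X^{-\omega}(s_h)\le0$.
- Under either policy, the steps after the block have conditional mean at most $u$ in absolute value.

Setting $g(c)=\mathbb E_{p_\infty}(S-c)_+$, we obtain
$$\eta\ge\omega\Big(\mathbb E_{p_\infty}\sum_hD_h-\mathbb E_{p_c}\sum_hD_h\Big)\ge g(c)-2u\,\mathbb P_{p_\infty}(S>c).$$

The function $g$ is $1$-Lipschitz and vanishes beyond $4H^2$. Rounding $c$ up to a multiple of $\eta$ therefore gives, for every real $c\ge0$,
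$$g(c)\le2\eta+2u\,\mathbb P_{p_\infty}(S>c).$$
Also $g'(c)=-\mathbb P_{p_\infty}(S>c)$ almost everywhere. If $u>0$, it follows that $(g(c)-2\eta)e^{c/(2u)}$ is nonincreasing, and so
$$g(2xu)\le2\eta+4H^2e^{-x}\le6H^2\eta.$$
If $u=0$, the same bound is immediate.

It remains to pass from $p_\infty$ to $\beta$. Let $Z=(S-2xu)_+\le4H^2$, and let $W$ be the importance weight of $p_\infty$. By the Cauchy–Schwarz inequality and (13),
$$(\mathbb E_\beta Z)^2\le\mathbb E_\beta[WZ^2]\ \mathbb E_\beta[W^{-1}]\le24H^4\eta\,e^{\kappa^2L}\le\eta_1^2.\qquad∎$$

### 6.3 Errors Across Blocks

Put $y_I=2xu_I+C\eta_1$. Suppose that block $I$ starts from any state distribution bounded by $C$ times the behavior distribution, and that $\beta$ is followed from there. By Lemma 2, both $S_I^+$ and $S_I^-$ have mean at most $y_I$. By (3), this applies after every state and action at the step preceding $I$.

At every state, $-X^-(s)\le\mathbb E_{a\sim\beta}D(s,a)\le X^+(s)$. If $I'$ is the block before $I$, we therefore have
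$$u_{I'}\le u_I+y_I,\qquad\text{and hence}\qquad y_{I'}\le(1+2x)\,y_I.$$
The last block has $u_I=0$. So every block satisfies $y_I\le C\eta_1(1+2x)^K$.

Finally, $-\mathbb E_{a\sim\pi}D(s,a)\le X^-(s)$. Lemma 1 and coverage give
$$\mathrm{loss}(\pi)=-\mathbb E_\pi\sum_hD_h\le C\sum_I\mathbb E_\beta S_I^-\le5C^2H^3(1+2x)^Ke^{(\kappa^2L-x)/2}.$$
Concavity of the logarithm gives $K\log(1+2x)\le K\log(8K)+x/4$. Thus
$$\mathrm{loss}(\pi)\le5C^2H^3\exp\Big(K\log(8K)+\frac{\Lambda}{2K}+\frac12-\frac x4\Big)=\epsilon.$$
This proves Theorem 3. ∎

## 7 Related Work

The correspondence between soft $Q$-functions and policies was developed by O'Donoghue et al. (2017), Nachum et al. (2017) and Schulman et al. (2017). Those papers compare updates and fixed points. The following lines of work bear on the statistical question.

- **Estimating advantages without values.** Murphy (2003) and Robins (2004) estimate optimal treatment regimes from a model of the advantages alone, given the behavior probabilities. Lemma 1 is the regularized form of the identity behind their methods, and the test in Section 2 is an estimating equation of their kind. Theorems 1 and 3 determine the worst-case cost of this approach over long horizons, for general classes.

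- **Offline learning with a realizable value class.** Xie and Jiang (2021) introduced condition (3) and the pairwise tests adapted in Section 5. Foster et al. (2022) and Jia et al. (2024) prove lower bounds under weaker coverage. The random relabeling in Section 4.3 is a standard device from that literature. Their main lower bounds apply to learners that do have a realizable value class, so they do not separate values from policies. Jia et al. (2024, Appendix G) also show that policy evaluation is hard under (3) when no value class is given. The learner in Theorem 1 knows much more: the entire optimal advantage function is one of two given functions.

- **Unregularized policy classes.** Krishnamurthy et al. (2025) separate policy realizability from $Q^*$-realizability under simulator access, using an exponentially large policy class. Li (2026) characterizes policy learning with resets to an exploratory distribution. In those settings, a realizable policy identifies only the best actions. A soft policy also determines all the action gaps, and the lower bound must keep two such sets of gaps consistent with the same data.

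- **Methods without a critic.** With deterministic transitions and rewards, $Y_{\pi^*}=V^*(s_1)$ on every trajectory. This underlies path consistency (Nachum et al., 2017) and the guarantees of Xie et al. (2024) and Yuan et al. (2025) for language models; see also Cao et al. (2026). Theorem 1 shows that, with stochastic transitions, no choice of loss gives a polynomial off-policy guarantee from policy realizability and coverage alone.

- **Techniques.** Applying importance weights to only part of a trajectory is a known way to trade variance for bias (Guo et al., 2017). The stopping argument in Lemma 2 follows the proof of Garsia's lemma for increasing processes (Garsia, 1973). The stored action in Section 4 is a reservoir sample of size one (Vitter, 1985).

## 8 Conclusion

A soft $Q$-function and its policy specify the same behavior, but they are not equally useful for off-policy learning. Discarding the state values raises the worst-case number of trajectories from polynomial to exponential in $\kappa\sqrt H$. This happens even when the data cover every transition and one of two given policies is exactly optimal. Any general explanation of why off-policy $Q$-learning tolerates inaccurate values must therefore use more than coverage and the accuracy of its policies.

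A factor $\sqrt{\log\Lambda}$ remains between the exponents in Theorems 1 and 3. The lower bound uses a coverage constant of order $\sqrt H$. Both upper bounds enumerate the class, so they address sample complexity and not running time.
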